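# Sharp Limits of Lipschitz E-Value Thresholds in Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen et al. (2026) showed that $L$-Lipschitz null densities allow the leading e-BH thresholds to be multiplied by about $1-c$, where $c=\sqrt2/(3\sqrt L)$. Their e-LC procedure assumes both independence and a known $L$. We study how far this result can be improved for $L\ge4/9$ and levels $\alpha\le1/4$. In a sparse two-group model, no FDR-controlling procedure improves the constant $1-c$ at the worst Lipschitz null. For $L\ge2$, however, either assumption alone suffices to attain it. With neither, the optimal constant is $1-\alpha c$. Under independence we give a Storey-type e-BH procedure with finite-sample FDR control and no smoothness assumption. Its constant in the sparse model is $\mathbb E_0(1-E)_+$, which at every Lipschitz null is the best possible without a bound on $L$. We also show that e-LC can fail under dependence, although its FDR never exceeds $\alpha+0.41\alpha^3$. For fixed $L$ and $\alpha\to0$, failure begins at $(1+o(1))\,\zeta(3)^{-1/5}(288/\alpha)^{3/5}$ hypotheses.

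## 1 Introduction

An e-value measures evidence by a nonnegative statistic whose null mean is at most one (Vovk and Wang, 2021). Given $K$ e-values, the e-BH procedure compares the $k$th largest with $K/(\alpha k)$ and controls the false discovery rate (FDR) whatever their dependence (Wang and Ramdas, 2022). Information about the null laws permits lower thresholds. For $L$-Lipschitz null densities, Shen et al. (2026) replace $1/u$ at rank level $u=k\alpha/K$ by
$$T(u)=\frac{1-c(1-u)^{3/2}}{u},\qquad c=\frac{\sqrt2}{3\sqrt L}.$$
They prove FDR control for the resulting e-LC procedure under independence, and give a more conservative boosted version for arbitrary dependence. Both need $L$ as an input, and its data-driven choice is left open. Their sharpness theorem concerns a single hypothesis, so it does not limit a procedure that sees all $K$ e-values.

This leaves the following question.

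> *How large a Lipschitz gain can any multiple testing procedure obtain, and which of the two assumptions, independence or a known $L$, does it need?*

We measure a procedure by the signal strength it needs to recover a sparse set of non-nulls, on a scale where the e-BH threshold equals one. The optimal strengths at the worst $L$-Lipschitz null, for $L\ge2$, are as follows.

| | $L$ known | $L$ unknown |
|---|---|---|
| Independence | $1-c$ | $1-c$ |
| Arbitrary dependence | $1-c$ | $1-\alpha c$ |

Our contributions, all for $L\ge4/9$ and $\alpha\le1/4$, are these:

- We prove finite-sample lower bounds for all procedures, including randomized ones. They show that the constant of e-LC is minimax optimal in the sparse model.
- For independent nulls, we show that the thresholds $1+\{1+\sum_j(1-E_j)_+\}/(\alpha k)$ control the FDR under the mean constraint alone. Among procedures valid for every $L$, they attain the optimal strength at each Lipschitz null. Not knowing $L$ has no worst-case cost exactly when $L\ge2$.
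- We construct dependent Lipschitz e-values for which e-LC exceeds its level. For fixed $L$ and $\alpha\to0$, we find the largest excess and the number of hypotheses at which failure begins, both with sharp constants.

### 1.1 Related work

Storey-type procedures adapt to the null proportion using p-values (Storey et al., 2004). Our validity proof borrows the leave-one-out argument of that literature (Benjamini et al., 2006; Blanchard and Roquain, 2009), and can be read as a construction of compound e-values (Ignatiadis et al., 2024b). Ignatiadis et al. (2024a) noted that no analogue of Storey's procedure was known for e-BH, and gave a version that replaces $K$ by $K-1$. Vovk and Wang (2024) use independence of e-values to obtain confidence bounds on the number of true discoveries.

Under arbitrary dependence, e-BH has been improved by randomization, closure and anchoring (Xu and Ramdas, 2023; Xu et al., 2025; Ramdas, 2026), and Sun and Wang (2026) study admissibility and complete classes. Our lower bound shows that any procedure valid for arbitrarily dependent e-values needs strength at least $1-\alpha$. The matching procedure in that setting is only a shortcut for closed e-BH.

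Our recovery criterion is in the spirit of Arias-Castro and Chen (2017), and the lower bounds use the familiar non-identifiability of mixture components (Genovese and Wasserman, 2004). The reduction in Section 4 combines the boosting bound of Wang and Ramdas (2022) with the coupling of Hommel (1983).

The closest works are Shen et al. (2026) and Blier-Wong and Wang (2024), who lower e-value thresholds using structure specified in advance. We use the moment inequality and the triangular densities of the former. Smoothness functionals generally admit no nontrivial nonparametric upper confidence bounds (Donoho, 1988), and our adaptive procedure never estimates $L$.

## 2 Problem Setup

Throughout, $\alpha\in(0,1/4]$ and $L\ge4/9$. Put $a=\sqrt{2/L}$, so that $c=a/3\le1/\sqrt2$. Let $\mathcal E_L$ be the set of laws with mean at most one and an $L$-Lipschitz density on $[0,\infty)$, and let $\mathcal E_\infty=\bigcup_L\mathcal E_L$. The law $F_L$ with density $L(a-x)_+$ belongs to $\mathcal E_L$ and has mean $c$.

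Lemma 3.2 of Shen et al. (2026) states that a nonnegative $L$-Lipschitz function on $[0,t]$ with integral $m\le Lt^2/2$ has first moment at least $cm^{3/2}$. Hence, if $E$ has an $L$-Lipschitz density, $t\ge a$ and $p=\mathbb P(E\ge t)$, then
$$\mathbb E[E\mathbf 1\{E<t\}]\ge c(1-p)^{3/2}\ge c-ap/2.\tag{1}$$

A *procedure* maps $E_1,\dots,E_K$ and an independent random seed to a rejection set $\mathcal R$ of size $R$. For a null set $\mathcal H_0$, its FDR is $\mathbb E[|\mathcal R\cap\mathcal H_0|/(R\vee1)]$. The *step-up* procedure with thresholds $t_1\ge\dots\ge t_K$ rejects the $R$ largest e-values, where $R$ is the largest $k$ for which the $k$th largest value $E_{(k)}$ is at least $t_k$. If there is no such $k$, then $R=0$. The e-LC procedure takes $t_k=T(k\alpha/K)$.

**Definition 2.1 (Validity).** A procedure is $(\mathcal E,\mathrm{arb})$-valid if its FDR is at most $\alpha$ for every $\mathcal H_0$ and every joint law whose null marginals lie in $\mathcal E$. It is $(\mathcal E,\mathrm{ind})$-valid if this holds for all such laws with independent coordinates.

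Knowing $L$ corresponds to $\mathcal E=\mathcal E_L$, and not knowing it to $\mathcal E=\mathcal E_\infty$.

**Definition 2.2 (Sparse model).** Fix a null law $F$, a strength $\gamma>0$ and $\pi\in(0,1)$. Independently for each $i$, place $i$ in the signal set $\mathcal S$ with probability $\pi$. Draw $E_i$ from $F$ if $i\notin\mathcal S$, and set $E_i=\gamma/(\alpha\pi)+W_i$ otherwise, where $W_i$ has density $(1-|x-1|)_+$.

The term $W_i$ only serves to make the signal law smooth. Fix any sequence $\pi=\pi_K\to0$ with $K\pi\to\infty$. A sequence of procedures *recovers* the signals if $|\mathcal R\triangle\mathcal S|/(K\pi)\to0$ in probability.

The *critical strength* $\Gamma^{\rm ind}(F;\mathcal E)$ is the infimum of the $\gamma$ at which some sequence of $(\mathcal E,\mathrm{ind})$-valid procedures recovers the signals. Define $\Gamma^{\rm arb}$ likewise. These procedures may be tailored to $F$, $\pi$ and $\gamma$. Finally, write
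$$D_q(F)=\int(1-qx)_+\,\mathrm dF(x),\qquad 0<q\le1.$$
This is positive for every $F\in\mathcal E_\infty$.

## 3 Critical Strengths under Structural Constraints

We first bound what any valid procedure can achieve, and then give step-up procedures that meet the bounds.

### 3.1 Lower Bounds for Arbitrary Procedures

Let $\mathrm{Prec}=\mathbb E[|\mathcal R\cap\mathcal S|/(R\vee1)]$ be the expected precision in the sparse model. Recovery forces both $\mathrm{Prec}$ and $\mathbb P(R>0)$ to tend to one.

**Theorem 3.1 (Finite-sample lower bounds).** *Consider the sparse model with any $K,\pi,\gamma$ and $F\in\mathcal E_\infty$.*

*(a) Every $(\mathcal E_\infty,\mathrm{ind})$-valid procedure satisfies*
$$\mathrm{Prec}\le\max\Big\{\alpha,\ \frac{\gamma}{(1-\pi)D_1(F)}\Big\}.$$

*(b) Every $(\mathcal E_\infty,\mathrm{arb})$-valid procedure satisfies $\mathrm{Prec}\le\alpha/q$ for each $q\in(\alpha,1]$ with $q\gamma<\alpha(1-\pi)D_q(F)$.*

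*(c) If $F=F_L$, $\pi\le4/9$ and $\gamma/(\alpha\pi)\ge a$, every $(\mathcal E_L,\mathrm{ind})$-valid procedure satisfies*
$$\mathbb P(R>0)\le\max\Big\{\alpha,\ \frac{\gamma}{(1-\pi)(1-c)}\Big\}.$$

*Proof Sketch.* We keep the data and change the labels. The small background values and a random fraction of the signals are declared null. Their pooled law is smooth, and the small values keep its mean at most one. The procedure must control the FDR for these labels too. Appendix A.1 has the details. ∎

### 3.2 Matching Procedures

**Theorem 3.2 (FDR control).** *The step-up procedure with thresholds*
$$t_k=s+\frac{A}{\alpha k}$$
*has FDR at most $\alpha$ in each of the following cases.*

*(a) (Adaptive e-BH.) Take $s=1$ and $A=b+\sum_{j=1}^K(1-E_j)_+$. Each null $E_i$ has mean at most one and is independent of the vector $(E_j)_{j\in\mathcal H_0\setminus\mathcal N_i}$, for some set $\mathcal N_i\ni i$ of size at most $b$.*

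*(b) Take $s=1/\alpha$ and $A=\sum_{j=1}^K(1-\alpha E_j)_+$. The nulls have mean at most one, and the dependence is arbitrary.*

*(c) Take $s=a/2$ and $A=(1-c)K$. The null laws lie in $\mathcal E_L$, and the dependence is arbitrary.*

*Proof Sketch.* For (a), the mean constraint is equivalent to $\mathbb E(E_i-1)_+\le\mathbb E(1-E_i)_+$. Independence lets us replace each null excess by its deficit inside the FDR bound, and the normalized deficits sum to at most one. See Appendix A.2. ∎

For independent nulls we take $b=1$. The non-nulls may depend on the nulls in any way. With $b=1$, the procedure retains all e-BH discoveries whenever there are $k\ge2$ of them, since then $A+\alpha k\le1+K-k+\alpha k\le K$.

**Theorem 3.3 (Exact critical strengths).** *For every $F\in\mathcal E_\infty$,*
$$\Gamma^{\rm ind}(F;\mathcal E_\infty)=D_1(F),\qquad \Gamma^{\rm arb}(F;\mathcal E_\infty)=D_\alpha(F)\ge1-\alpha.$$
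*Over $F\in\mathcal E_L$, all four critical strengths are largest at $F_L$, where*
$$\Gamma^{\rm ind}(F_L;\mathcal E_L)=\Gamma^{\rm arb}(F_L;\mathcal E_L)=1-c,$$
$$\Gamma^{\rm ind}(F_L;\mathcal E_\infty)=1-c+\frac{(a-1)_+^3}{3a^2},\qquad \Gamma^{\rm arb}(F_L;\mathcal E_\infty)=1-\alpha c.$$

*Proof Sketch.* In the three procedures, $A/K$ converges to $D_1(F)$, $D_\alpha(F)$ and $1-c$, respectively. Each recovers the signals at every larger strength, and Theorem 3.1 gives the matching lower bounds. The law $F_L$ is the stochastically smallest member of $\mathcal E_L$. See Appendix A.3. ∎

Since $a\le1$ if and only if $L\ge2$, this gives the table in the introduction. It also gives the exact cost of not knowing $L$ when $L<2$. For $L\ge2$, the comparison with e-LC extends beyond the sparse model.

**Proposition 3.4 (Finite-sample comparison).** *Let $L\ge2$, and suppose that all $K$ e-values are independent with $L$-Lipschitz densities. The non-null means are unrestricted. For $\eta\in(0,1)$, put*
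$$\varepsilon_K=\frac32\Big(\frac1K+\sqrt{\frac{\log(1/\eta)}{2K}}\Big).$$
*With probability at least $1-\eta$, adaptive e-BH with $b=1$ at level $\alpha$ rejects every hypothesis that e-LC rejects at level $\alpha/(1+\varepsilon_K)$.*

**Unified view.** Each procedure exploits the part of the null mean spent on small values. A known $L$ bounds this part in advance, while independence allows it to be read from the data. With neither, the observed values might occur only on an event of probability about $\alpha$, so they can be credited only at rate $\alpha$.

## 4 The Lipschitz Calibration under Arbitrary Dependence

We now ask whether e-LC itself needs independence. Let $\mathrm{FDR}^*_K$ be the supremum of its FDR over all null sets and all joint laws with null marginals in $\mathcal E_L$. Define
$$\rho(u)=(1-u)^{3/2}-1+\tfrac32u,\qquad \delta(u)=\frac{c\rho(u)}u,$$
so that
$$T(u)=\frac{1-c}{u}+\frac a2-\delta(u).\tag{2}$$
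Thus e-LC lies below the valid thresholds of Theorem 3.2(c) by $\delta(u)$.

In this section $u_k=k\alpha/K$, $t_k=T(u_k)$ and $I_k=[t_k,t_{k-1})$, with $t_0=\infty$. For $E$ with an $L$-Lipschitz density and finite mean, set
$$p_k=\mathbb P(E\in I_k),\qquad p=\sum_{k=1}^Kp_k,\qquad\Lambda=\sum_{k=1}^K\frac{p_k}{u_k}.$$
The part of the mean that $E$ wastes is $\Omega=\sum_{k=1}^{K+1}\omega_k$, where
$$\omega_k=\mathbb E[(E-t_k)\mathbf 1\{E\in I_k\}]\quad(k\le K),\qquad \omega_{K+1}=\mathbb E[E\mathbf 1\{E<t_K\}]-c(1-p)^{3/2}.$$

**Lemma 4.1 (Moment identity).** *Every $\omega_k$ is nonnegative, and*
$$(1-c)(\Lambda-1)+1-\mathbb E[E]=\sum_{k=1}^Kp_k\delta(u_k)-c\rho(p)-\Omega.\tag{3}$$
*Moreover, $\mathrm{FDR}^*_K=\alpha\sup_{\mathcal E_L}\Lambda$.*

For large $K$ the thresholds are closely spaced and $\Omega$ can be made negligible. This produces a violation.

**Theorem 4.2 (Worst-case excess).** *For each $\alpha\le1/4$ and $L\ge4/9$, we have $\mathrm{FDR}^*_K\le\alpha+0.41\alpha^3$ for all $K$, and $\mathrm{FDR}^*_K>\alpha$ for all sufficiently large $K$. For fixed $L$,*
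$$\sup_K\mathrm{FDR}^*_K=\alpha+\Big(\frac{3c}{32(1-c)}+o(1)\Big)\alpha^3\qquad(\alpha\downarrow0).$$

Hence independence cannot be deleted from Proposition 4.1 of Shen et al. (2026), although the resulting error is very small. For moderate $K$ there is no error at all.

**Theorem 4.3 (Critical number of hypotheses).** *Fix $L\ge4/9$ and $\varepsilon\in(0,1)$. With $\zeta(3)=\sum_{j\ge1}j^{-3}$, let*
$$K_\alpha=\zeta(3)^{-1/5}(288/\alpha)^{3/5}\approx28.8\,\alpha^{-3/5}.$$
*For all sufficiently small $\alpha$,*
$$\mathrm{FDR}^*_K\le\alpha\ \text{ for every }K\le(1-\varepsilon)K_\alpha,\qquad \mathrm{FDR}^*_K>\alpha\ \text{ for every }K\ge(1+\varepsilon)K_\alpha.$$

*Proof Sketch.* When the thresholds are far apart, smoothness forces $\Omega\ge(1-o(1))\sum_kp_k^{3/2}/\sqrt L$. The cheapest way to reach $\Lambda=1$ uses the first few ranks and wastes $(\alpha/K)^{3/2}/\sqrt{L\zeta(3)}$. Small bumps at the other thresholds give a net gain of $\alpha^3K/(288^{3/2}\sqrt L)$ in (3). These amounts balance at $K_\alpha$, and $L$ cancels. Appendix A.6 proves both directions. ∎

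## 5 Numerical Illustrations

The table evaluates the strengths associated with five procedures at $\alpha=0.05$. Smaller values are better. All entries come from closed-form expressions, and no simulations were run. The Gaussian rows use $E=\exp(\nu X-\nu^2/2)$ with $X\sim\mathcal N(0,1)$ and the Lipschitz constants reported by Shen et al. (2026).

| Null law | e-BH | Theorem 3.2(b): $D_\alpha$ | Boosted e-LC: $1-c(1-\alpha)^{3/2}$ | e-LC: $1-c$ | Adaptive e-BH: $D_1$ |
|---|---|---|---|---|---|
| Gaussian, $\nu=0.5$, $L\approx3.19$ | 1 | 0.950 | 0.756 | 0.736 | 0.197 |
| Gaussian, $\nu=1$, $L\approx10.71$ | 1 | 0.950 | 0.867 | 0.856 | 0.383 |
| $F_L$, $L=2$ | 1 | 0.983 | 0.691 | 0.667 | 0.667 |
| $F_L$, $L=1/2$ | 1 | 0.967 | 0.383 | 0.333 | 0.417 |

For a likelihood ratio, $D_1$ is the total variation distance between the two hypotheses. In the Gaussian examples, adaptive e-BH lowers the required strength by 80% and 62%, against 26% and 14% for e-LC. The last row shows the unavoidable cost of adaptation when $L<2$.

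## 6 Discussion

In the sparse model, the Lipschitz gain of Shen et al. (2026) is optimal at the worst null, but it holds under weaker assumptions. For $L\ge2$, independence alone yields at least the same gain, and can yield much more. A known $L$ becomes essential under arbitrary dependence.

With $L$ known, we have determined only the worst-case critical strength, not its value at each null law. Theorem 4.3 is asymptotic and does not certify a particular $K$ at a fixed level. Our results do not address the sequential construction of Shen et al.

## References

Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. *Electron. J. Stat.* 11.

Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear step-up procedures that control the false discovery rate. *Biometrika* 93.

Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control under independence and dependence. *JMLR* 10.

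Blier-Wong, C. and Wang, R. (2024). Improved thresholds for e-values. arXiv:2408.11307.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Genovese, C. and Wasserman, L. (2004). A stochastic process approach to false discovery control. *Ann. Statist.* 32.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biom. J.* 25.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024a). E-values as unnormalized weights in multiple testing. *Biometrika* 111; arXiv:2204.12447.

Ignatiadis, N., Wang, R. and Ramdas, A. (2024b). Asymptotic and compound e-values: multiple testing and empirical Bayes. arXiv:2409.19812.

Ramdas, A. (2026). Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279.

Shen, J., Liu, H., Zeng, Q., Poon, M., Yang, W., Zhang, Q. and Zhuang, W. (2026). Improved e-value thresholds with applications to multiple and sequential testing. arXiv:2610.11186.

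Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *JRSS B* 66.

Sun, L. and Wang, R. (2026). Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. *Ann. Statist.* 49.

Vovk, V. and Wang, R. (2024). True and false discoveries with independent and sequential e-values. *Canad. J. Statist.* 52.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B* 84.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv preprint.

Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

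## A Proofs

### A.1 Proof of Theorem 3.1

Let $f$ be the density of $F$. Let $h$ be the signal density, which is 1-Lipschitz with mean $\gamma/(\alpha\pi)+1$. Choose $\theta\in(0,1]$ and $w:[0,\infty)\to[0,1]$.

Given the data and $\mathcal S$, independently label each index *null*, with probability $\theta$ if $i\in\mathcal S$ and $w(E_i)$ otherwise. Conditionally on all the labels, the $E_i$ are independent. Those labelled null have the law $G$ with density
$$g=\frac{(1-\pi)wf+\pi\theta h}{Z},$$
where $Z>0$ is the probability of a null label. For $0<q\le1$,
$$Z\int(1-qx)g(x)\,\mathrm dx\ \ge\ (1-\pi)\int(1-qx)w(x)f(x)\,\mathrm dx-\frac{\theta q\gamma}{\alpha}.\tag{4}$$

In (a) and (b), let $w$ equal one on $[0,1/q]$ and fall linearly to zero over a short adjacent interval. Then $g$ is Lipschitz. As this interval shrinks, the integral on the right of (4) tends to $D_q(F)$.

(a) Take $q=1$ and any $\theta\le1$ with $\theta\gamma<\alpha(1-\pi)D_1(F)$. For a short enough interval, (4) gives $G\in\mathcal E_\infty$. Apply validity conditionally on the labels, and average. The procedure does not see the labels, so each rejected signal is labelled null with probability $\theta$. Hence $\alpha\ge\theta\,\mathrm{Prec}$. Taking the supremum over $\theta$ proves (a).

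(b) Take $\theta=1$. By (4), we may arrange that $G$ has mean $m<1/q$. Toss one independent coin. With probability $q$, give the procedure the original data. Otherwise give it $\xi W'_1,\dots,\xi W'_K$, where the $W'_i$ are fresh copies of $W_1$.

Conditionally on the labels, each null now has a Lipschitz density and mean $qm+(1-q)\xi$. This is at most one for small $\xi>0$. Validity under arbitrary dependence gives $\alpha\ge q\,\mathrm{Prec}$.

(c) Take $w\equiv1$ and $\theta=\min\{1,\alpha(1-\pi)(1-c)/\gamma\}$. By (4) with $q=1$, the mean of $G$ is at most one. Here $Z=1-\pi+\pi\theta\ge\max\{\theta,1-\pi\}$. The two components of $g$ do not overlap, and their slopes are bounded by $(1-\pi)L/Z\le L$ and $\pi\theta/Z\le\pi\le L$. Thus $G\in\mathcal E_L$.

Every index is labelled null with conditional probability at least $\theta$. Hence $\alpha\ge\theta\,\mathbb P(R>0)$. ∎

### A.2 Proof of Theorem 3.2

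Write $\phi=|\mathcal R\cap\mathcal H_0|/(R\vee1)$, and assume $\mathcal H_0\ne\emptyset$. Every rejected index satisfies $\alpha(E_i-s)\ge A/R$.

(a) This inequality gives
$$\phi\le\frac{\alpha}{A}\sum_{i\in\mathcal H_0}(E_i-1)_+.\tag{5}$$
Put $B_j=(1-E_j)_+\in[0,1]$ and $A_i=b+\sum_{j\in\mathcal H_0\setminus\mathcal N_i}B_j$. Then $A\ge A_i\ge\max\{1,\sum_{j\in\mathcal H_0}B_j\}$, and $A_i$ is independent of $E_i$. Since $\mathbb E(E_i-1)_+\le\mathbb EB_i$ for a null,
$$\mathbb E\phi\le\alpha\sum_{i\in\mathcal H_0}\mathbb E[(E_i-1)_+]\,\mathbb E[1/A_i]\le\alpha\,\mathbb E\sum_{i\in\mathcal H_0}\frac{B_i}{A_i}\le\alpha.$$

(b) Suppose $R\ge1$. A rejected null has $\alpha E_i-\phi\ge\alpha E_i-1\ge A/R$. Any other null has $\alpha E_i-\phi\ge-\phi(1-\alpha E_i)_+$, because $\phi\le1$. Summing gives $\sum_{i\in\mathcal H_0}(\alpha E_i-\phi)\ge\phi A-\phi A=0$. Thus
$$\phi\le\frac{\alpha}{|\mathcal H_0|}\sum_{i\in\mathcal H_0}E_i,\tag{6}$$
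which also holds when $R=0$. This is the defining constraint of closed e-BH (Xu et al., 2025), and taking expectations proves (b).

(c) Since $(1-c)/c\ge\sqrt2-1>3\alpha/2$, every threshold is at least $a$. Hence
$$\phi\le\frac{\alpha}{(1-c)K}\sum_{i\in\mathcal H_0}(E_i-a/2)\mathbf 1\{E_i\ge a\}.\tag{7}$$
By (1) with $t=a$, each summand has mean at most $1-c$. ∎

### A.3 Proof of Theorem 3.3

*Lower bounds.* Theorem 3.1(a) excludes recovery when $\gamma<D_1(F)$. Part (c) excludes it at $F_L$ when $\gamma<1-c$, and applies to $(\mathcal E_L,\mathrm{arb})$-valid procedures as well. If $\gamma<D_\alpha(F)$, continuity gives a $q>\alpha$ with $q\gamma<\alpha D_q(F)$. Part (b) then gives $\mathrm{Prec}\le\alpha/q<1$ for large $K$. Also $D_\alpha(F)\ge\int(1-\alpha x)\,\mathrm dF\ge1-\alpha$.

*Upper bounds.* Consider any procedure of Theorem 3.2, with $b=1$ in (a) and $F\in\mathcal E_L$ in (c). In probability, $A/K\to\kappa>0$, where $\kappa$ is $D_1(F)$, $D_\alpha(F)$ or $1-c$, respectively. Let $\gamma>\kappa$.

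Since $|\mathcal S|/(K\pi)\to1$, we have $\alpha\pi t_{|\mathcal S|}\to\kappa$ in probability. With probability tending to one, all signals therefore exceed $t_{|\mathcal S|}$, and the step-up procedure rejects them all.

Next apply (5), (6) or (7) with $\mathcal H_0=\mathcal S^c$. The law of large numbers gives $\phi\le\alpha+o_P(1)$. Since $R(1-\phi)\le|\mathcal S|$, we have $R\le2K\pi$ with probability tending to one. So, with probability tending to one, every rejected value is at least $\kappa/(3\alpha\pi)$. The expected number of null values this large is at most
$$K\,\mathbb P_F\big(E\ge\kappa/(3\alpha\pi)\big)=o(K\pi),$$
because $F$ has finite mean. This proves recovery.

*The worst null.* Let $F\in\mathcal E_L$ have density $f$. The function $f(x)-L(a-x)$ is nondecreasing on $[0,a]$, so the difference of distribution functions $F-F_L$ is convex there. It vanishes at $0$ and is nonpositive on $[a,\infty)$. Hence $F\le F_L$ everywhere, and
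$$D_q(F)\le D_q(F_L)=1-qc+\frac{(qa-1)_+^3}{3q^2a^2}.$$
Take $q=1$ and $q=\alpha$, noting that $\alpha a<1$. ∎

### A.4 Proof of Proposition 3.4

Let $Y_j=(1-E_j)_++\frac12\mathbf 1\{E_j\ge1\}\in[0,1]$ and $p=\mathbb P(E_j\ge1)$. Since $a\le1$, inequality (1) applies at $t=1$ and gives
$$\mathbb EY_j\le1-p-(c-ap/2)+p/2\le1-c.$$
By Hoeffding's inequality and $1-c\ge2/3$, with probability at least $1-\eta$,
$$1+\sum_jY_j\le(1-c)(1+\varepsilon_K)K.$$

On this event, suppose that e-LC at the reduced level makes $k\ge1$ rejections. Since $T(u)\ge(1-c)/u$, we have $\alpha kE_{(k)}\ge(1-c)(1+\varepsilon_K)K$. In particular $E_{(k)}>1$, and so
$$\alpha kE_{(k)}\ge1+\sum_jY_j\ge A+k/2\ge A+\alpha k.$$
Adaptive e-BH therefore rejects the $k$ largest e-values. ∎

### A.5 Proofs of Lemma 4.1 and Theorem 4.2

The series $\rho(u)=\frac38u^2+\frac1{16}u^3+\cdots$ has nonnegative coefficients, and $\rho(1)=1/2$. Hence $\delta$ is increasing and
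$$\tfrac38u^2\le\rho(u)\le\tfrac12u^2,\qquad\delta(u)=(1+O(u))\frac{u}{\sqrt{32L}}.\tag{8}$$
By (2),
$$T(u)-T(v)\ge(1-c)(1/u-1/v)\qquad(u<v).\tag{9}$$

*Proof of Lemma 4.1.* Since $(1-c)/c\ge\sqrt2-1>\alpha(3+\alpha)/2$, equations (2) and (8) give $t_K\ge a$. So $\omega_{K+1}\ge0$ by (1). The other $\omega_k$ are nonnegative by definition. Now
$$\mathbb E[E]=c(1-p)^{3/2}+\sum_kp_kt_k+\Omega.$$
Substituting (2) and $c(1-p)^{3/2}=c-ap/2+c\rho(p)$ gives (3). For a law in $\mathcal E_L$, it follows that
$$(1-c)(\Lambda-1)\le p\,\delta(\alpha)-\tfrac38cp^2\le\frac{2c\rho(\alpha)^2}{3\alpha^2}\le\frac{c\alpha^2}{6}.\tag{10}$$
In particular, $p\le\alpha\Lambda<1$.

If $i$ is rejected and $E_i\in I_k$, then $k\le R$. Each null thus contributes at most $\sum_kp_k/k=\alpha\Lambda/K$ to the FDR, and $\mathrm{FDR}^*_K\le\alpha\sup\Lambda$.

Conversely, fix a law in $\mathcal E_L$ and let all hypotheses be null. Draw $N=k$ with probability $Kp_k/k$ for $1\le k\le K$, and $N=0$ with the remaining probability $1-\alpha\Lambda$. Choose $N$ indices uniformly at random and draw their values from the law conditioned on $I_N$. Draw the other values from the law conditioned on $[0,t_K)$. Every coordinate has the prescribed marginal, and e-LC makes a rejection exactly when $N\ge1$. Its FDR is $\alpha\Lambda$. ∎

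Our examples are built from triangles. A *bump of mass $m$ at $x$* is the symmetric triangle with slopes $\pm L$ on $[x,x+2\sqrt{m/L}]$. Its first moment is $mx+m^{3/2}/\sqrt L$. Given disjoint bumps in $[t_K,\infty)$ with total mass $p<1$, we *complete* them by adding the function $y\mapsto(\sqrt{2L(1-p)}-Ly)_+$. The result is an $L$-Lipschitz probability density with $\omega_{K+1}=0$.

*Proof of Theorem 4.2.* Both upper bounds follow from (10), using $c/(6(1-c))<0.41$ and $\rho(\alpha)\sim3\alpha^2/8$.

For the lower bounds, fix $r\in(0,\alpha/2]$ and place a bump of mass $r$ at $T(\alpha)$. Its completion has mean
$$1-r\big\{T(r)-T(\alpha)-\sqrt{r/L}\big\}<1,$$
since (9) gives $T(r)-T(\alpha)\ge(1-c)/\alpha>1>\sqrt{r/L}$. For large $K$, add a second bump at $t_1$, with mass chosen so that the completion has mean exactly one. This mass is at most $1/t_1\to0$.

As $K\to\infty$, the cells meeting the first bump have lengths tending to zero. Hence $\Omega\to0$ and $p\to r$. Define $v$ by $T(v)=T(\alpha)+2\sqrt{r/L}$. All these cells have $u_k\ge v$, so (3) gives
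$$\liminf_{K\to\infty}\,(1-c)(\Lambda-1)\ge r\delta(v)-c\rho(r).$$
For fixed $\alpha$, the right side is positive when $r$ is small, because $v\to\alpha$ as $r\to0$. For $r=\alpha/2$ and $\alpha\to0$, inequality (9) gives $v\sim\alpha$, and the right side is $(3c/32+o(1))\alpha^2$. ∎

### A.6 Proof of Theorem 4.3

All limits are taken as $\alpha\to0$ with $L$ and $\varepsilon$ fixed. They are uniform over the stated ranges of $K$. For the first three steps, let $K\le(1-\varepsilon)K_\alpha$ and let $f$ be the density of a law in $\mathcal E_L$.

**Step 1: a moment inequality.** Let $g\ge0$ be $L$-Lipschitz on $[0,\ell)$, where $2/\sqrt L\le\ell\le\infty$. Suppose $g(0)=0$ and $\int g=m\le1$. Then
$$\int xg(x)\,\mathrm dx\ge m^{3/2}/\sqrt L.\tag{11}$$
To see this, let $g^*$ be the bump of mass $m$ at zero. The difference $g-g^*$ is nonpositive on the rising side of the bump, nondecreasing on the falling side, and nonnegative afterwards. So $(x-x_0)(g-g^*)\ge0$ everywhere for some $x_0$. Integrating and using $\int(g-g^*)=0$ proves (11).

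**Step 2: the waste forced by smoothness.** Put $\Delta=(1-c)/(\alpha K)$, which tends to infinity. By (9), every cell has length at least $\Delta$. Also $t_K\ge(1-c)/\alpha\ge\Delta$.

Let $h_k=f(t_k)$ and $r_k=h_k^2/(2L)$. Since $f(x)\ge h_k-L|x-t_k|$, integration to the right of $t_k$ gives $r_k\le1$, that is, $h_k/L\le a$.

Let $g$ equal $f$ on $I_k$ and $h_k-L(t_k-x)$ on $[t_k-h_k/L,t_k]$. Then $g\le f$, and $g$ has mass $p_k+r_k$. Applying (11) from its left endpoint gives
$$\frac{h_k^3}{3L^2}+\frac{p_kh_k}{L}+\omega_k\ge\frac{(p_k+r_k)^{3/2}}{\sqrt L}\ge\frac{p_k^{3/2}}{\sqrt L}+\frac{h_k^3}{2^{3/2}L^2}.$$
Since $2^{3/2}<3$ and $p_kh_k/L\le r_k+p_k^2/(2L)$,
$$\omega_k\ge\frac{p_k^{3/2}}{\sqrt L}-\frac{p_k^2}{2L}-r_k.\tag{12}$$

We next charge $r_k$ to the region below $t_k$. The interval $[t_k-a,t_k)$ has mass $r_k'\ge r_k$. For $k<K$ this gives $\omega_{k+1}\ge(\Delta-a)r_k$. For $k=K$, apply (1) at $t_K-a\ge a$ to obtain
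$$\mathbb E[E\mathbf 1\{E<t_K\}]\ge c(1-p-r'_K)^{3/2}+(t_K-a)r'_K\ge c(1-p)^{3/2}+(t_K-\tfrac32a)r'_K.$$
Thus $\omega_{k+1}\ge(\Delta-2a)r_k$ for every $k\le K$, and $\sum_kr_k\le\Omega/(\Delta-2a)$. Summing (12) and using $p_k\le1/t_K\to0$ gives
$$\Omega\ge\frac{1-o(1)}{\sqrt L}\sum_{k=1}^Kp_k^{3/2},\tag{13}$$
uniformly over $\mathcal E_L$.

**Step 3: validity below $K_\alpha$.** Set $\mu=\frac32u_1^{3/2}/\sqrt{L\zeta(3)}$ and add $\mu(\Lambda-1)$ to both sides of (3). Use (13) and the identity $\max_{y\ge0}(zy-\beta y^{3/2})=4z^3/(27\beta^2)$ for $z,\beta>0$. This gives
$$(1-c+\mu)(\Lambda-1)\le(1+o(1))\frac{4L}{27}\sum_{k=1}^K\Big(\delta(u_k)+\frac{\mu}{u_k}\Big)^3-\mu.$$

Expand the cube. The choice of $\mu$ gives $\frac{4L}{27}\sum_k(\mu/u_k)^3\le\mu/3$. By (8), the mixed terms are
$$O(\mu\alpha K)+O\big(\mu\sqrt{u_1}\,(1+\log K)\big)=O(\mu\alpha^{2/5})+O(\mu\sqrt\alpha)=o(\mu).$$
The remaining term is
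$$\frac{4L}{27}\sum_k\delta(u_k)^3=(1+o(1))\frac{u_1^3K^2(K+1)^2}{288^{3/2}\sqrt L}=(1+o(1))\,\frac{2\mu}{3}\cdot\frac{K^{1/2}(K+1)^2}{K_\alpha^{5/2}}.$$
Therefore
$$(1-c+\mu)(\Lambda-1)\le\tfrac23\mu\big\{(1-\varepsilon)^{5/2}-1+o(1)\big\}<0.$$
Lemma 4.1 gives $\mathrm{FDR}^*_K\le\alpha$.

**Step 4: a counterexample above $K_\alpha$.** Let $K\ge J:=\lceil(1+\varepsilon)K_\alpha\rceil$. Select the rank levels $v_j=\alpha\lfloor jK/J\rfloor/K$ for $1\le j\le J$. They are positive and satisfy
$$\frac{(j-1)\alpha}{J}\le v_j\le\frac{j\alpha}{J},\qquad v_{j+1}-v_j\ge\frac{\alpha}{2J}.$$
By (9), the points $T(v_j)$ are separated by at least $(1-c)/(2\alpha J)\to\infty$. Bumps of mass at most one placed at these points are therefore disjoint.

With $n=\lfloor\sqrt J\rfloor$, place at $T(v_j)$ a bump of mass
$$m_j=\begin{cases}\sigma v_j/j^3,&j\le n,\\ \frac{4L}{9}\delta(v_j)^2,&j>n.\end{cases}$$
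Choose $\sigma$ so that $\Lambda':=\sum_jm_j/v_j=1$. The terms with $j>n$ contribute $O(\alpha J)=o(1)$ to this sum, so $\sigma\to1/\zeta(3)$. The total mass is $p=O(\alpha/J+\alpha^2J)=O(\alpha^{7/5})$.

Complete the bumps to a density. The $j$th bump lies in cells with $u_k\le v_j$, so $\Lambda\ge\Lambda'$. The calculation that gave (3), applied to the bumps with $\Lambda'=1$, yields
$$1-\mathbb E[E]=\sum_{j=1}^J\Big(m_j\delta(v_j)-\frac{m_j^{3/2}}{\sqrt L}\Big)-c\rho(p).$$

Put $M=(\alpha/J)^{3/2}/\sqrt{L\zeta(3)}$, which has order $\alpha^{12/5}$. For $j\le n$ we have $m_j\le\sigma\alpha/(Jj^2)$, so these terms sum to at least $-(1+o(1))M$. The terms with $j>n$ sum to
$$\frac{4L}{27}\sum_{j>n}\delta(v_j)^3=(1+o(1))\frac{\alpha^3J}{288^{3/2}\sqrt L}=(1+o(1))\Big(\frac{J}{K_\alpha}\Big)^{5/2}M.$$
Finally, $\rho(p)=O(\alpha^{14/5})=o(M)$. Hence
$$1-\mathbb E[E]\ge M\big\{(1+\varepsilon)^{5/2}-1-o(1)\big\}>0.$$

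Increase $\sigma$ slightly and complete the bumps again. The mean remains below one, while $\Lambda\ge\Lambda'>1$. Lemma 4.1 gives $\mathrm{FDR}^*_K>\alpha$. ∎
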